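# Fine structure of the spectral tail of uncorrelated scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limiting adjacency spectrum of uncorrelated random networks with degree distribution $P(k)\sim P_0k^{-\gamma}$, $\gamma>2$. Dorogovtsev, Goltsev, Mendes and Samukhin predicted the tail $\rho(\lambda)\sim2P_0|\lambda|^{1-2\gamma}$. We prove that this law always holds after coarse averaging, but holds locally only for $\gamma<3$. In that range it is true pointwise if there are no vertices of degree one, and down to exponentially short intervals otherwise. At $\gamma=3$, on the unit scale in $\lambda^2$, it acquires an explicit periodic factor with a drifting phase. For $\gamma>3$ the tail splits into narrow peaks with stable or Gaussian profiles. On intervals between the peaks the mean density decays with exponent $4\gamma-7$, and we find its exact amplitude.

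## I. Introduction

The spectrum of the adjacency matrix is a standard tool for characterizing a large network. In scale-free networks its most visible feature is a power-law tail, which was observed numerically in Refs. [1]. Dorogovtsev, Goltsev, Mendes and Samukhin [2] related this tail to the degree distribution. For $P(k)\sim P_0k^{-\gamma}$ their main result reads

$$\rho(\lambda)\simeq2|\lambda|P(\lambda^2)\simeq2P_0|\lambda|^{1-2\gamma}.\tag{1}$$

They obtained it from an effective medium approximation, with the sum over degrees replaced by an integral, and argued that it is asymptotically exact for all $\gamma>2$.

Rigorous work has followed two lines. The first concerns the largest eigenvalues. Under suitable conditions these are asymptotic to the square roots of the largest degrees [3]. For power laws of finite variance, Buc-d'Alché and Knowles [4] extended this correspondence to the top $N/\mathrm{polylog}\,N$ eigenvalues of an $N$-vertex graph. Finer expansions are known for Erdős–Rényi graphs [5], where the single defect approximation had predicted a peak for each large degree [6]. The theorems of Refs. [3–5] describe a vanishing fraction of the spectrum.

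The second line concerns the limiting spectral measure: its existence [7], its continuous part and its atoms [8]. Bordiga, Cipolloni and Salvi [9] recently showed, for supercritical trees with unbounded offspring of finite mean, that the absolutely continuous part has a positive density almost everywhere. These results do not give the size of the density. To our knowledge, Eq. (1) as a statement about the density has been neither proved nor refuted for any $\gamma$.

In this paper we find the local form of the tail of uncorrelated networks for every $\gamma>2$. For $\gamma<3$ we prove Eq. (1), pointwise if $P(1)=0$ and down to exponentially short intervals if $P(1)>0$ (Theorem 1). For $\gamma\ge3$ we show that Eq. (1) fails locally, and we find what replaces it: a periodic modulation at $\gamma=3$ (Theorem 2), and a comb of peaks over a much thinner background at $\gamma>3$ (Theorems 3 and 4).

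Our approach is to study the resolvent recurrence at real energy, as in the theory of localization on trees [10]. Spectral averaging [11] and smoothing by convolution are used as well, and both also appear in Ref. [9]. The main new step is to construct a class of probability densities which the recurrence preserves. Within this class the sum over degrees becomes a renewal sum that can be evaluated.

## II. General approach

Throughout, $P(k)$, $k\ge1$, is a degree distribution with

$$P(k)\sim p(k),\qquad p(x)=P_0x^{-\gamma},\quad P_0>0,\quad\gamma>2,\tag{2}$$

where $\sim$ means that the ratio tends to one. The network is the configuration model with $N$ independent degrees of law $P$, with self-loops and multiple edges erased.

As $N\to\infty$ the network converges locally to a unimodular random tree [12]. The degree of its root has law $P$. Every other vertex has an independent number $d$ of children, with law

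$$q_k=\frac{(k+1)P(k+1)}{\langle k\rangle}\sim q(k),\qquad q(x)=bx^{-1-\alpha},\quad\alpha=\gamma-2,\quad b=\frac{P_0}{\langle k\rangle}.\tag{3}$$

We put $\Phi_1(x)=\sum_kq_kx^k$ and $\nu=\mathbb E d=\langle k(k-1)\rangle/\langle k\rangle$.

We use two standard facts. The adjacency operator of a unimodular random graph is almost surely essentially self-adjoint on finitely supported vectors [13]. Convergence of self-adjoint operators on a common core implies strong resolvent convergence [14].

It follows that the mean eigenvalue distribution of the network tends to the mean spectral measure $\mu$ at the root of the tree. The same is true after adding a bounded i.i.d. potential. Since $\mu$ is symmetric, we work with

$$K=\lambda^2,\qquad\mathcal N(I)=\mu\{\lambda>0:\lambda^2\in I\}.$$

Equation (1) says that $\mathcal N$ has a density asymptotic to $p(K)$.

*Regularization.* Fix a large $K_0=\lambda_0^2$ and $0<\epsilon_0\le1/2$, and put $\eta=\epsilon_0/\lambda_0$. Let $w(x)=(1-|x|)_+$ and $w_\epsilon(x)=w(x/\epsilon)/\epsilon$. Add a potential $\eta U_v$, where the $U_v$ are independent with density $w$, and let $\mu_\eta$ be the new mean spectral measure. The eigenvalues of a finite graph move by at most $\eta$, so

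$$\mu_\eta((-\infty,x-\eta])\le\mu((-\infty,x])\le\mu_\eta((-\infty,x+\eta]).$$

Next, cut the tree at depth $n$. At that depth replace the potential by independent copies of $D/\lambda_0$, where $D$ has density $q(x)$ on $x\ge(b/\alpha)^{1/\alpha}$. By the two facts above, the mean spectral measure at the root tends to $\mu_\eta$ as $n\to\infty$.

We show below that this measure has a density. Denote it, in the variable $K$ and for $\lambda>0$, by $\varrho_n(K)$. Then, for $[x,y]\subset[K_0-1,K_0+1]$,

$$\limsup_n\int_{x+3\epsilon_0}^{y-3\epsilon_0}\varrho_n\ \le\ \mathcal N([x,y])\ \le\ \liminf_n\int_{x-3\epsilon_0}^{y+3\epsilon_0}\varrho_n.\tag{4}$$

From now on $|K-K_0|\le3$ and $\epsilon=\lambda\eta=(1+O(1/K))\epsilon_0$.

*The recurrence.* Let $H_v$ be the operator restricted to the subtree of $v$. Put $X_v=\lambda\,[(\lambda-H_v)^{-1}]_{vv}$ and $Y_v=X_v-1$. The Schur complement formula gives the recurrence of Ref. [2] in the form

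$$X_v=\frac K{K-S_v},\qquad S_v=\epsilon U_v+\sum_{c\text{ child of }v}X_c.\tag{5}$$

At depth $n$ we have instead $S_v=(\lambda/\lambda_0)D_v$. All these variables are real and have densities, which depend only on the *height* $n-\operatorname{depth}(v)$.

Let $f$ and $g$ be the densities of $S$ and $X$ at some height, and mark the next height by $+$. Let $Z_k=X_1+\dots+X_k$ be a random walk with step density $g$. Then

$$g(x)=\frac K{x^2}f\Big(K-\frac Kx\Big),\qquad f_k(s)=\mathbb E\,w_\epsilon(s-Z_k),\qquad f^+=\sum_kq_kf_k.\tag{6}$$

*An exact formula.* Condition on everything except the potential $V$ at the root. The resolvent at the root is $1/(\lambda-V-\Sigma(\lambda))$, where $\lambda\Sigma(\lambda)$ is the sum of $X_c$ over its children. The spectral measure has atoms of mass $1/(1-\Sigma'(\lambda))$ at the solutions of $\lambda-\Sigma(\lambda)=V$.

Average over $V$, changing variables on each monotone branch. This gives the density $w_\eta(\lambda-\Sigma(\lambda))$. Hence

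$$2\varrho_n(K)=\sum_kP(k)f_k(K),$$

where $f$ is taken at height $n-1$.

We have $Z_k=K+O(1)$ wherever $w_\epsilon(K-Z_k)\ne0$. By symmetry of the steps,

$$(2K+O(1))\varrho_n(K)=\sum_kP(k)\,\mathbb E[Z_kw_\epsilon(K-Z_k)]=\langle k\rangle\,\mathbb E[Xf^+(K-X)].$$

On $|X|>\lambda$ make the substitution $x\mapsto K/x$ and use Eq. (6). We obtain

$$\varrho_n(K)=\frac{\langle k\rangle}{2K+O(1)}\Big\{\mathbb E\big[Xf^+(K-X);|X|<\lambda\big]+\mathbb E\big[X^+f(K-X^+);|X^+|<\lambda\big]\Big\}.\tag{7}$$

The same substitution shows that $\mathbb E[|X|f^+(K-X)]<\infty$, which justifies the rearrangement. Note that $\langle k\rangle q(K)/K=p(K)$.

## III. Bounds on the recurrence

For $\alpha\ge1$ define

$$\sigma(K)=\begin{cases}K^{1/\alpha-1},&1\le\alpha<2,\\(\ln K/K)^{1/2},&\alpha=2,\\K^{-1/2},&\alpha>2.\end{cases}\tag{8}$$

We restrict the regularization to the range

$$\begin{cases}0<\epsilon\le1,&\alpha<1,\ q_0=0,\\e^{-c_1K}\le\epsilon\le1,&\alpha<1,\ q_0>0,\\\theta\sigma\le\epsilon\le1,&\alpha\ge1.\end{cases}\tag{9}$$

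Here $\theta>0$ is arbitrary but fixed, and $c_1>0$ is chosen in Sec. IV. All estimates are for $K\to\infty$, uniformly in the height and in $\epsilon$. Constants may depend on $P$, on $\theta$ and on other parameters that are held fixed.

Let $J=[K/2,3K/2]$. We shall prove by induction on the height that

$$f\le M\quad\text{on }J,\tag{H1}$$

$$\Pr(|S|>t)\le B_0t^{-\alpha}\quad\text{for }1\le t\le K.\tag{H2}$$

Here $M=q(K/4)$ if $\alpha<1$, and $M=Bq(K)/\epsilon$ if $\alpha\ge1$. The large constants $B_0$ and $B$ depend only on $P$. Both bounds hold at height zero.

In this section we assume (H1) and (H2) at one height and deduce (H2) at the next. The induction is completed in Secs. IV and V.

*A typical step.* Put $\beta=KM$ and $a=\min(\alpha,1)$. Then $\beta=O(K^{-a})$. For $\alpha\ge1$ this follows from $\sigma\ge K^{1/\alpha-1}$ and $\alpha+1/\alpha\ge2$. Since $|X|\ge2$ exactly when $S\in J$,

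$$g(x)\le\frac\beta{x^2}\quad(|x|\ge2),\qquad\mathbb E[\min(|X|,t);|X|>2]\le4\beta\ln t\quad(t\ge2).\tag{10}$$

If $|X|\le2$, then $|Y|=|SX|/K\le\min(2|S|/K,3)$. Together with (H2) this gives

$$\mathbb E\min(|Y|,K^2)=O(K^{-a}\ln K).\tag{11}$$

*The tail of $S^+$.* Let $t\ge4$. If $d\le t/4$ and $|S^+|>t$, then those $|X_i|$ which exceed $2$ add up to more than $t/4$. By Markov's inequality and Eq. (10),

$$\Pr(|S^+|>t)\le\Pr(d>t/4)+\frac{16\beta\ln t}t\,\mathbb E[d;d\le t].\tag{12}$$

For $t\le K$ the last term is $o(1)\,t^{-\alpha}$. For $\alpha<1$ this holds because $\mathbb E[d;d\le t]=O(t^{1-\alpha})$. For $\alpha\ge1$ it holds because $\mathbb E[d;d\le t]=O(\ln t)$ and $\beta=O(K^{1/2-\alpha})$. Thus $S^+$ satisfies (H2).

*Vertices of small degree.* Fix $0<\delta\le1/8$. We claim that, for $k\le\delta K$ and $s\in J$,

$$f_k(s)\le k\sup_{|x-s|\le3\delta K}g(x)+O(k\beta^2K^{-2}).\tag{13}$$

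At the cost of a factor $k$, let $X_1$ be the step of largest modulus. If $|Z_k-s|\le1$, then $|X_1|>2$. Integrating over $X_1$ in the region $|X_1-s|\le3\delta K$ gives the first term.

Outside this region $|X_2+\dots+X_k|>3\delta K-1$. Therefore $Q(|X_1|)\ge\delta K/2$, where

$$Q(x)=\sum_{i=2}^k|X_i|\,\mathbf 1(2<|X_i|\le x).$$

Integrating over dyadic ranges of $X_1$ bounds this part by

$$k\sum_{x=4,8,16,\dots}\frac{4\beta}{x^2}\Pr(Q(x)\ge\delta K/2).$$

For $x\le K$, Eq. (10) shows that $Q(x)$ has mean $o(K)$ and fourth central moment $O(K\beta x^3+K^2\beta^2x^2)$. So the probability is $O(\beta x^3K^{-3}+\beta^2x^2K^{-2})$. For $x>K$ it is at most its value at $x=K$ plus $2k\beta/K$, which is $O(\beta)$. Summation, with $\beta\ln K\to0$, proves Eq. (13).

Taking $\delta=1/8$, we get on $J$

$$f_k=O(kM/K)\quad(k\le K/8),\qquad\sum_{k\le K/8}q_kf_k=o(M).\tag{14}$$

## IV. Tail behavior at $2<\gamma<3$

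Let $\alpha<1$. We shall show that the tree smooths the law of $Z_k$ by itself, so that the regularization can be removed. This requires three more induction hypotheses. The first is

$$f\ge q(2K)\quad\text{on }J.\tag{H3}$$

It implies $g\ge cK^{-\alpha}$ on $[2,3]$. The other two control the mass of $g$ above a level $L$,

$$u(L)=\int(g(x)-L)_+\,dx.$$

By (H3), $u(L)\le1-1/K$ for $L\ge1$.

Since $\Phi_1'(1)=\infty$, there is $x_0\in(0,1/3)$ with $1-\Phi_1(1-x)\ge3x$ for $0\le x\le x_0$. We take $c_1=x_0/21$ in Eq. (9). Define

$$u_1=1-1/K,\qquad u_{j+1}=\Phi_1(u_j)+K^{-2}.$$

This sequence decreases, and $1-u_j$ at least doubles until it exceeds $x_0$. Hence $u_{j_*}\le1-x_0$ for some $j_*=O(\ln K)$.

If $q_0=0$, then $\Phi_1(x)<x$ on $(0,1)$. After $O(1)$ further steps we may then also assume $u_{j_*}\le\delta_0$, where $\delta_0=(1-q_1)/4$.

Put $\Lambda=K^{8/\alpha}$, $L_*=\Lambda^{j_*}=e^{O(\ln^2K)}$ and $\tau=(\ln K)^{-3}$. The remaining hypotheses are

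$$u(\Lambda^j)\le u_j\quad\text{for all }j\ge1,\tag{H4}$$

$$u(L)\le2\delta_0L^{-\tau}\quad\text{for all }L\ge L_*\qquad(\text{required only when }q_0=0).\tag{H5}$$

Equation (12) gives

$$\Pr(|S^+-K|>R)\le R^{-\alpha/2}\quad\text{for }R\ge K^2.\tag{15}$$

At height zero the same bound holds, (H3) holds, and $f$ is bounded by a constant. Hence, at that height, $u(L)\le\Pr(|S-K|>\sqrt L)\le L^{-\alpha/4}$ for $L\ge\Lambda$. This gives (H4) and (H5). We now assume (H1)–(H5) at one height and prove them at the next.

*A bound on convolutions.* Let $r=\lfloor K/20\rfloor$. Sample the pairs $(X_i,\ell_i)$ uniformly from the region $\{(x,l):0<l<g(x)\}$, so that $\Pr(\ell_i>l)=u(l)$.

If all of $\ell_1,\dots,\ell_r$ exceed $L$, bound $w_\epsilon$ by $1/\epsilon$. Otherwise integrate $w_\epsilon$ over the step with the smallest $\ell_i$. This gives

$$\|f_r\|_\infty\le r\int_0^Lu(l)^{r-1}dl+u(L)^r/\epsilon.$$

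If $q_0>0$, take $L=L_*$. The last term is then at most $1$, by (H4) and Eq. (9). If $q_0=0$, take $L=\infty$ and use (H5), noting that $\tau(r-1)\ge2$. In both cases

$$\|f_r\|_\infty\le r(L_*+1)=e^{O(\ln^2K)}.\tag{16}$$

*The renewal sum.* Let $\chi$ be a fixed smooth function with compact support in $(1/9,\infty)$. We claim that

$$\sum_k\chi(k/K)f_k(s)=\chi(s/K)+o(1)\quad\text{uniformly in }s\in\mathbb R.\tag{17}$$

Put $\psi(t)=\mathbb Ee^{itX}$ and $\Xi(t)=\sum_k\chi(k/K)\psi(t)^k$. The left side of Eq. (17) equals

$$\frac1{2\pi}\int e^{-its}\,\Xi(t)\,\hat w(\epsilon t)\,dt,\qquad\hat w(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2.$$

For $|t|\ge1$, the lower bound on $g$ gives $|\psi(t)|\le1-cK^{-\alpha}$. Also,

$$\frac1{2\pi}\int|\psi(t)|^{2r}\hat w(\epsilon t)\,dt=\mathbb Ef_r(Z_r)\le\|f_r\|_\infty.$$

Every term of $\Xi$ has $k-2r\ge K/90$. So the region $|t|\ge1$ contributes at most $\exp(-cK^{1-\alpha}+O(\ln^2K))=o(1)$.

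For $K^{-2}\le|t|\le1$, Eq. (11) gives $\psi(t)=e^{it}+o(|t|)$, and hence $|1-\psi(t)|\ge|t|/2$. Two summations by parts give $(1-\psi)^2\,\Xi=O(1/K)$. Together with the trivial bound $\Xi=O(K)$, this yields

$$K^{-1}|\Xi(y/K)|\le C\min(1,y^{-2})\quad\text{for }|y|\le K.$$

For fixed $y\ne0$, the same estimate of $\psi$ gives $K^{-1}\Xi(y/K)\to\int\chi(x)e^{ixy}dx$. Dominated convergence and Fourier inversion prove Eq. (17).

It follows that $\sum_{K/8\le k\le3K}f_k\le C$ on the whole line. Since $f_{k+l}$ is the convolution of $f_k$ with a probability law, the same bound holds for every later block of $\lceil K\rceil$ indices. Thus the degrees $k>RK$ contribute $O(R^{-\alpha}q(K))$ to $f^+$.

For $K/8<k\le RK$, enclose $x^{-1-\alpha}\mathbf 1(1/8<x\le R)$ between two nonnegative functions $\chi$ which equal $x^{-1-\alpha}$ on $[1/2,3/2]$. Apply Eq. (17), add Eq. (14), and let $R\to\infty$. We find

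$$f^+(s)=(1+o(1))\,q(s)\quad\text{uniformly on }J.\tag{18}$$

In particular, $f^+$ satisfies (H1) and (H3).

*Closing the induction.* Let $L\ge1$ and write $g=g_1+g_2$ with $g_1=\min(g,L)$. Then

$$g^{*k}=g_2^{*k}+\sum_{i<k}g_2^{*i}*g_1*g^{*(k-1-i)}.$$

So $f_k$ is the sum of a part of mass $u(L)^k$ and a part bounded by $L/(1-u(L))\le LK$. The map $s\mapsto K/(K-s)$ multiplies densities by $(K-s)^2/K$. Therefore

$$u^+(LR^2)\le\Phi_1(u(L))+\Pr(|S^+-K|>R).\tag{19}$$

With $R^2=\Lambda$, Eq. (15) gives (H4) for $j\ge2$. The case $j=1$ follows from (H3).

Now let $q_0=0$. For $L_*\le L\le L_*^2$, (H5) follows from (H4), because $L_*^{2\tau}\to1$. For $L>L_*^2$ we treat the terms of $f^+$ in three groups.

- For $k\ge2$, use the splitting above at level $L^{2/3}$, with $R=L^{1/6}$.
- For $k=1$ and $|s|\le2K$, split $g$ at level $L/(9K)$. Here the map multiplies densities by at most $9K$.
- For $k=1$ and $|s|>2K$, Eq. (10) gives $f_1(s)\le2\beta/s^2$. The image of this part has density below $1$.

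Adding the masses of the remaining parts, we get

$$u^+(L)\le q_1u\Big(\frac L{9K}\Big)+u(L^{2/3})^2+L^{-\alpha/12}\le2\delta_0L^{-\tau}\big[q_1(9K)^\tau+2\delta_0+o(1)\big].$$

The bracket tends to $(1+q_1)/2<1$. This proves (H5) and completes the induction.

*The density.* Insert Eq. (18) into Eq. (7). By Eq. (11), both $\mathbb E[X;|X|<\lambda]$ and $\mathbb E[|X|;|X|<\lambda]$ tend to $1$. Hence $\varrho_n(K)=(1+o(1))p(K)$ for $n\ge2$, uniformly in the range (9).

In Eq. (4), let $\epsilon_0\to0$ if $q_0=0$, and take $\epsilon_0=e^{-c_1K_0/2}$ if $q_0>0$. We have proved the following, with $c=c_1/4$.

**Theorem 1.** *Assume (2) with $2<\gamma<3$.*

*(a) If $P(1)=0$, then $\mu$ is absolutely continuous outside a bounded interval, and a version of its density satisfies*

$$\rho(\lambda)\sim2P_0|\lambda|^{1-2\gamma},\qquad|\lambda|\to\infty.\tag{20}$$

*(b) If $P(1)>0$, there is $c>0$ such that $\mathcal N([K,K+h])\sim p(K)h$ as $K\to\infty$, uniformly for $e^{-cK}\le h\le1$.*

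## V. Tail behavior at $\gamma\ge3$

Let $\alpha\ge1$. We define a shift $m$ and a random variable $\xi$. For $\alpha=1$, put $m(K)=\mathbb E[d;d\le K]\sim b\ln K$ and

$$\mathbb Ee^{it\xi}=\exp\Big(b\int_0^\infty\big[e^{itv/(1-v)}-1-itv\mathbf 1(v\le1)\big]\frac{dv}{v^2}\Big).\tag{21}$$

For $\alpha>1$, put $m=\nu$ and let $\xi$ be the limit in law of $(d_1+\dots+d_k-k\nu)/(k\sigma(k))$, where the $d_i$ are independent copies of $d$. The classical limit theorems [15] identify $\xi$ as follows.

- For $1<\alpha<2$ it is the centered stable variable with Lévy measure $bv^{-1-\alpha}dv$ on $v>0$.
- For $\alpha=2$ it is centered Gaussian with variance $b/2$.
- For $\alpha>2$ it is centered Gaussian with variance $\operatorname{Var}d$.

*Closing the induction.* Call $k$ a *visit* if $|Z_k-s|\le1$. Call a step *slow* if $X<1/2$. A slow step requires $|S|>K$, so its probability is at most $B_0K^{-\alpha}$. A stretch of the walk without slow steps contains at most five visits.

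The number $\mathcal V$ of visits in a block of $\lceil K\rceil$ consecutive indices therefore satisfies

$$\mathcal V\le5(1+\#\{\text{slow steps in the block}\}),\qquad\mathbb E\mathcal V^2\le C,\tag{22}$$

where $C$ depends only on $P$. Summing over blocks gives $\sum_{k>K/8}q_kf_k\le C'q(K)/\epsilon$. Choose $B\ge2C'$. Then Eq. (14) proves (H1) for $f^+$, and the induction is complete.

*The position of the walk.* At heights at least $1$, and for $k=K+O(\ln K)$, we claim that

$$Z_k=k+m+\sigma\xi_K+o_P(\epsilon),\qquad\xi_K\to\xi\text{ in law}.\tag{23}$$

Here $o_P$ and $O_P$ denote orders in probability. Write $Y_i=\zeta(S_i)$, where $\zeta(s)=s/(K-s)$. Write also $S_i=d_i+\epsilon U_i+\Delta_i$, where $\Delta_i$ is a sum of $d_i$ variables $Y$ from the previous height. Since $\sum_{i\le k}d_i=O_P(K\ln K)$, Eq. (11) gives $\sum_{i\le k}|\Delta_i|=O_P(\ln^2K)$.

The probability that some $d_i$ lies within $\delta K$ of $K$ is $O(\delta)+o(1)$. Off this event, $\zeta'=O_\delta(K^{-1})$ and $\zeta''=O_\delta(K^{-2})$ within distance $\delta K/2$ of every $d_i$. Since $\delta$ is arbitrary,

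$$Z_k-k=\sum_i\zeta(d_i)+\epsilon\sum_i\zeta'(d_i)U_i+O_P(K^{-1}\ln^2K).$$

Given the $d_i$, and off the same event, the middle term is centered with variance $O_\delta(\epsilon^2/K)$. As $\epsilon\ge\theta K^{-1/2}$, the last two terms are $o_P(\epsilon)$.

If $\alpha>1$, truncation at a large multiple of $K\sigma$ shows that $\sum_id_i^2=O_P(K^2\sigma^2)$. Hence $\sum_i\zeta(d_i)=K^{-1}\sum_id_i+O_P(\sigma^2)$, and Eq. (23) follows.

If $\alpha=1$, set $\zeta(K)=0$ for definiteness. Then $K(\mathbb Ee^{it\zeta(d)}-1)-itm$ is asymptotically a Riemann sum for the exponent in Eq. (21). It converges because the bracket there is $O(\min(v^2,1))$ and is continuous except at $v=1$. Moreover $\mathbb Ee^{it\zeta(d)}-1=O(\ln K/K)$, so taking the $k$th power gives Eq. (23).

*The renewal sum.* Put

$$W_\epsilon(x)=\sum_{j\in\mathbb Z}w_\epsilon(x-j),\qquad\Psi(s)=\mathbb E\,W_\epsilon(s-m-\sigma\xi).$$

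Let $|s-K|\le2$. By Eqs. (14) and (22), the degrees $k\le K/8$ and $k>RK$ contribute $(o(1)+O(R^{-\alpha}))q(K)/\epsilon$ to $f^+(s)$.

For the other degrees we use Montgomery-Smith's inequality [16]. It states that partial sums $A_k$ of i.i.d. variables satisfy

$$\Pr\big(\max_{k\le l}|A_k|>t\big)\le C\Pr(|A_l|>t/C)$$

with a universal constant $C$. Together with Eq. (23), it shows that $\max_{k\le RK}|Z_k-k(1+m/K)|$ is tight.

So the probability of a visit with $k\le RK$ and $|k+m-K|>R'$ tends to zero as $K\to\infty$ and then $R'\to\infty$. By Eq. (22) and the Cauchy–Schwarz inequality, so does the mean number of such visits.

There remain $O(R')$ terms. To each we apply Eq. (23), using that $w$ is bounded and Lipschitz and that $\sigma/\epsilon\le1/\theta$. The omitted terms of $\Psi$ add up to $O(\epsilon^{-1}\Pr(|\xi|>R'-3))$. Letting $R'\to\infty$ and then $R\to\infty$, we obtain

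$$f^+(s)=q(K)\,[\Psi(s)+o(1/\epsilon)],\qquad|s-K|\le2.\tag{24}$$

*The density.* By Eq. (11) and (H1), the event $|X-1|>K^{-3/4}$ contributes $o(M)$ to the expectations in Eq. (7). The function $\Psi$ has period $1$ and Lipschitz constant $O(\epsilon^{-2})$, while $K^{-3/4}=o(\epsilon)$. Hence, for $n\ge3$,

$$\varrho_n(K)=p(K)\,\big[\mathbb E\,W_\epsilon(K-m-\sigma\xi)+o(1/\epsilon)\big].\tag{25}$$

Here $m$, $\sigma$ and $\epsilon$ may be evaluated at $K_0$, since they change only by $O(1/K)$.

Let $\alpha=1$. The substitution $y=v/(1-v)$ in Eq. (21) gives

$$|\mathbb Ee^{it\xi}|=\exp\Big(-b\int_{y\notin[-1,0]}\frac{1-\cos ty}{y^2}\,dy\Big)\in\big[e^{-\pi b|t|},\,e^{-\pi b|t|/2}\big].\tag{26}$$

Thus $\xi$ modulo $1$ has the real-analytic and *nonconstant* density

$$\Theta(x)=\sum_{j\in\mathbb Z}e^{-2\pi ijx}\,\mathbb Ee^{2\pi ij\xi}.$$

Insert Eq. (25) into Eq. (4) with $\epsilon_0=2\theta$. Let $K_0\to\infty$ and then $\theta\to0$. This proves the following.

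**Theorem 2.** *Assume (2) with $\gamma=3$. As $K\to\infty$, uniformly for $0\le h\le1$,*

$$\mathcal N([K,K+h])=p(K)\Big[\int_K^{K+h}\Theta(x-m(K))\,dx+o(1)\Big].\tag{27}$$

Now let $\alpha>1$, so that $\sigma\to0$, and put $K_0=k+\nu$ with $k$ an integer. We insert Eq. (25) into Eq. (4) twice. The choice $\epsilon_0=1/10$ gives the mass of the unit interval centered at $K_0$. The choice $\epsilon_0=2\theta\sigma$, followed by $\theta\to0$, gives the profile on the scale $\sigma$, because $\xi$ has no atoms. We arrive at the following.

**Theorem 3.** *Assume (2) with $\gamma>3$. For fixed $x<y$, as the integer $k\to\infty$,*

$$\mathcal N\big(k+\nu+[-\tfrac12,\tfrac12]\big)\sim P(k),\qquad\frac{\mathcal N\big(k+\nu+\sigma(k)[x,y]\big)}{P(k)}\to\Pr(x\le\xi\le y).\tag{28}$$

## VI. Spectrum between the peaks

Let $\alpha>1$ and $\omega=K^{1-\alpha}$. Theorem 3 shows that the peaks carry asymptotically all the mass of the tail. We now find what lies between them. Define a function of period $1$ by

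$$\Gamma(x)=\sum_{j\in\mathbb Z,\ j\ne-1}|x+j|^{1-\gamma}\,|x+j+1|^{\gamma-3},\qquad0<x<1.\tag{29}$$

Fix $0<\theta<1/20$. Suppose that $\theta\le\epsilon\le2\theta$ and $\operatorname{dist}(K-\nu,\mathbb Z)\ge5\theta$. Then $M=O(q(K))$ and $\beta=O(K^{-\alpha})$.

Let $s$ belong to $I=[K-1-\theta,K-1+\theta]$, and put $F(y)=W_\epsilon(s-\nu-y)$. This function vanishes for $|y|\le2\theta$. We work at heights at least $1$.

*The law of a large step.* For each fixed $\delta>0$, (H2) and Eq. (10) give

$$\Pr(|Y|>\delta)=O(K^{-\alpha}),\qquad\mathbb E[\min(|Y|,K);|Y|>\delta]=O(K^{-\alpha}\ln K).\tag{30}$$

We have $S-d=\epsilon U+\sum_{j\le d}Y_j$, with the $Y_j$ from the previous height. If $d\le RK$, the terms with $|Y_j|\le\delta/(2R)$ contribute at most $\delta K/2$. By Eq. (30) and Markov's inequality, the other terms exceed $\delta K/3$ in total modulus with probability $O(K^{-1-\alpha}\ln K)$. Since $\Pr(d>RK)=O((RK)^{-\alpha})$ and $R$ is arbitrary,

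$$\Pr(|S-d|>\delta K)=o(K^{-\alpha}).$$

Hence $K^\alpha\Pr(S/K\in dv)$ converges weakly, outside any neighborhood of zero, to $bv^{-1-\alpha}dv$ on $v>0$. The image of this measure under $y=v/(1-v)$ is $b|y|^{-1-\alpha}|1+y|^{\alpha-1}dy$ on the complement of $[-1,0]$. Therefore

$$K\,\mathbb EF(Y)=\omega\,[\,b\,(w_\epsilon*\Gamma)(s-\nu)+o(1)\,].\tag{31}$$

The convergence is uniform, because the functions $F$ are periodic, uniformly Lipschitz and vanish on $[-2\theta,2\theta]$.

*One large step.* We claim that

$$\sum_{k>K/8}q_kf_k(s)=q(K)\,[K\,\mathbb EF(Y)+o(\omega)].\tag{32}$$

A visit with $jK<k\le(j+1)K$, $j\ge4$, requires an earlier slow step. By Eq. (22), the mean number of such visits is $O(j\omega)$. So the degrees $k>RK$ contribute $O(R^{1-\alpha}\omega q(K))$.

Fix large $R$ and $R'$, and a small $\delta$ with $3\sqrt\delta\le\theta$. Call a step *large* if $|Y|>\delta$, and put $\tilde Y=Y\mathbf 1(|Y|\le\delta)$. By (H2), $K\,\mathbb E\tilde Y^2=O(K^{-c})$ with $c>0$ independent of $\delta$. With probability tending to one, none of the first $\lceil K\rceil$ steps is large. So Eq. (23) and Chebyshev's inequality imply $K\,\mathbb E\tilde Y\to\nu$.

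We use Bennett's inequality [17] in the following form. A sum of independent centered variables, bounded by $2\delta$ and of total variance at most $v$, exceeds $x$ in modulus with probability at most $2(ev/(2\delta x))^{x/(2\delta)}$. Take $x=\sqrt\delta$ and a union bound. If $\delta$ is small enough, then outside an event of probability $O(K^{-2\alpha})$,

$$\Big|\sum_{i\le k}\tilde Y_i-\frac{\nu k}K\Big|\le2\sqrt\delta\quad\text{for all }k\le RK.\tag{33}$$

With $C$ a large constant, we compare

$$\mathcal S=\sum_{K/8<k\le RK}\frac{q_k}{q(K)}\,w_\epsilon(s-Z_k)\qquad\text{and}\qquad\mathcal S'=\sum_{i<K-CR'}F(Y_i).$$

Slow steps are large. Hence both sums are $O(1+n_L)$, where $n_L$ is the number of large steps up to time $RK$. We discard four events, whose contributions to the two means are as follows.

- Failure of Eq. (33) contributes $O(K^{1-2\alpha})$.
- The event $n_L\ge2$ contributes $O(\omega^2)$.
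- A single large step at a time within $CR'$ of $K$ contributes $O(K^{-\alpha})$.
- A single large step with $|Y|>R'$ contributes $O(R\omega/R')$, with a constant independent of $R$, $R'$ and $\delta$.

On the remaining event there is at most one large step. At a visit $k$, let $y$ be the value of $Y$ at that step if it has already occurred, and $y=0$ otherwise. Equation (33) gives $|k-K|<CR'$, and then $|Z_k-k-\nu-y|\le3\sqrt\delta$. The corresponding term of $\mathcal S$ vanishes if $|y|\le\theta$.

So $\mathcal S=\mathcal S'=0$ unless a step with $|Y|>\theta$ occurs before time $K-CR'$. That event has probability $O(\omega)$, and on it $\mathcal S-\mathcal S'=O(\sqrt\delta)+o(1)$. The constants in these two bounds do not depend on $\delta$. Letting successively $K\to\infty$, $\delta\to0$, $R'\to\infty$ and $R\to\infty$ proves Eq. (32).

*Vertices of small degree.* Apply Eq. (13) with $\delta=\theta/4$. If $|x-s|\le3\delta K$, then $K-K/x\in I$, so $g(x)\le2K^{-1}\sup_If$. The degrees $k\le\delta K$ thus contribute $O(K^{-1}\sup_If+M^2)$. By Eq. (14), the degrees $\delta K<k\le K/8$ contribute $O(K^{-\alpha}M)$. Combining these bounds with Eqs. (31) and (32), we get on $I$

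$$f^+(s)=\omega q(K)\,[\,b\,(w_\epsilon*\Gamma)(s-\nu)+o(1)\,]+O\big(K^{-1}\sup_If\big).\tag{34}$$

We have $\sup_If=O(q(K))$ at every height. A fixed number $j$ of iterations of Eq. (34) improves this to $O((\omega+K^{-j})q(K))$. The last term of Eq. (34) is therefore negligible at all heights above $\alpha+3$.

*The density.* By Eq. (30), for each fixed $\delta$ the event $|X-1|>\delta$ contributes $O(MK^{-\alpha}\ln K)=o(\omega q(K))$ to the expectations in Eq. (7). Since $\Gamma$ is periodic, and continuous off the integers, we find for large $n$

$$\varrho_n(K)=\omega\,p(K)\,[\,b\,(w_\epsilon*\Gamma)(K-\nu)+o(1)\,].$$

Use Eq. (4) with $\epsilon_0=3\theta/2$, let $K_0\to\infty$, and then let $\theta\to0$. This proves our last result.

**Theorem 4.** *Assume (2) with $\gamma>3$. For fixed $0<x<y<1$, as the integer $k\to\infty$,*

$$\mathcal N\big(k+\nu+[x,y]\big)\sim\frac{P_0^2}{\langle k\rangle}\,k^{3-2\gamma}\int_x^y\Gamma(t)\,dt.\tag{35}$$

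## VII. Analysis of spectra

*Resolution.* Adding unit intervals in Theorems 1–3 shows that, for every $\gamma>2$,

$$\mathcal N([K,K+h])\sim p(K)h\quad\text{if }h\to\infty,\ h=o(K).$$

So Eq. (1) is always correct on windows with $1/\lambda\ll\Delta\lambda\ll\lambda$.

For $\gamma\ge3$ this relation fails for every fixed noninteger $h$. At $\gamma=3$ the reason is that the first Fourier coefficient of $\Theta$ is nonzero. At $\gamma>3$, the ratio $\mathcal N([K,K+h])/p(K)$ is within $o(1)$ of an integer when both endpoints stay away from the peaks.

*Effective medium approximation.* The threshold has a simple interpretation. In the solution of Ref. [2], each degree gives a line of width about $\pi bK^{3-\gamma}$ in the variable $K$. The lines have unit spacing. Replacing the sum over degrees by an integral requires the width to be large, which happens in the tail only for $\gamma<3$.

*Dead-end vertices.* If $P(1)>0$, the root is the center of an isolated star with $k$ leaves with probability $P(k)q_0^k$. Hence $\mathcal N(\{k\})\ge P(k)q_0^k/2$. So the condition $P(1)=0$ in Theorem 1(a) is necessary. Also, Theorem 1(b) is false for $c>\ln(1/q_0)$, so its exponential scale is optimal up to the value of $c$.

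*The modulation at $\gamma=3$.* By Eq. (26), $|\Theta-1|\le2/(e^{\pi^2b}-1)$. For the pure power law with smallest degree $5$ considered in Ref. [2], $b>4.5$, and this bound is below $10^{-18}$. The modulation does not decay with $\lambda$, but in that example it is far too weak to be seen numerically.

*Peaks and background at $\gamma>3$.* The peaks lie at $\lambda=\pm\sqrt{k+\nu}$. The shift $\nu$ agrees with the expansion $\lambda^2\approx k+k_2/k$ for extreme eigenvalues of Erdős–Rényi graphs [5], where $k_2$ counts the second neighbors of a hub. The peak profile is stable for $\gamma<4$ and Gaussian for $\gamma\ge4$.

Between the peaks, in the sense of Theorem 4, the density is

$$\frac{2P_0^2}{\langle k\rangle}\,|\lambda|^{7-4\gamma}\,\Gamma(\lambda^2-\nu).$$

The single large step in its derivation corresponds to a pair of adjacent hubs of comparable degree.

## VIII. Conclusions

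We have determined the local form of the spectral tail of uncorrelated networks with $P(k)\sim P_0k^{-\gamma}$. The law $2P_0|\lambda|^{1-2\gamma}$ of Ref. [2] holds after coarse averaging for all $\gamma>2$. It holds locally exactly when $\gamma<3$, and then pointwise if there are no dead-end vertices. At $\gamma=3$ it is periodically modulated. For $\gamma>3$ it gives only the average weight of a comb, and the background between the peaks has exponent $4\gamma-7$.

Our results concern the limit $N\to\infty$, taken before $\lambda\to\infty$. For $\gamma\ge3$ they describe the masses of intervals on the stated scales and do not assert a pointwise density. Networks with degree correlations are not treated here.

## References

[1] I. J. Farkas, I. Derényi, A.-L. Barabási and T. Vicsek, Phys. Rev. E **64**, 026704 (2001); K.-I. Goh, B. Kahng and D. Kim, Phys. Rev. E **64**, 051903 (2001).

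[2] S. N. Dorogovtsev, A. V. Goltsev, J. F. F. Mendes and A. N. Samukhin, *Spectra of complex networks*, Phys. Rev. E **68**, 046109 (2003), cond-mat/0306340.

[3] M. Mihail and C. Papadimitriou, *On the eigenvalue power law*, in Proceedings of RANDOM 2002; F. Chung, L. Lu and V. Vu, Proc. Natl. Acad. Sci. USA **100**, 6313 (2003).

[4] T. Buc-d'Alché and A. Knowles, *Semilocalization for inhomogeneous random graphs*, arXiv:2604.11682.

[5] J. Alt, R. Ducatez and A. Knowles, Ann. Probab. **51**, 277 (2023); E. Hiesmayr and T. McKenzie, *The spectral edge of constant degree Erdős–Rényi graphs*, arXiv:2309.11007.

[6] G. Biroli and R. Monasson, J. Phys. A **32**, L255 (1999); G. Semerjian and L. F. Cugliandolo, J. Phys. A **35**, 4837 (2002).

[7] C. Bordenave and M. Lelarge, *Resolvent of large random graphs*, arXiv:0801.0155.

[8] C. Bordenave, A. Sen and B. Virág, *Mean quantum percolation*, arXiv:1308.3755; J. Salez, *Spectral atoms of unimodular random trees*, arXiv:1609.09374.

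[9] E. Bordiga, G. Cipolloni and M. Salvi, *Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees*, arXiv:2612.26946.

[10] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6**, 1734 (1973); V. Bapst, J. Math. Phys. **55**, 092101 (2014).

[11] F. Wegner, Z. Phys. B **44**, 9 (1981).

[12] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024), Theorem 4.1.

[13] C. Bordenave, *Spectrum of random graphs*, lecture notes (2016), Proposition 2.2.

[14] M. Reed and B. Simon, *Methods of Modern Mathematical Physics*, Vol. I, Theorem VIII.25.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, Sec. XVII.5.

[16] S. J. Montgomery-Smith, Probab. Math. Statist. **14**, 281 (1993).

[17] G. Bennett, J. Amer. Statist. Assoc. **57**, 33 (1962).
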